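\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal local majorants as preconditioners of a hybridizable
discontinuous Galerkin method for the coupled Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a symmetric indefinite system, split in a given way into local matrices, can be preconditioned by a local majorant. This is a sum of positive semidefinite matrices that bound the local matrices one by one. The supremum of the resulting inf-sup constants equals the size of the smallest matrix-valued relative perturbation of the local matrices that makes the system singular. Static condensation does not change it. We then consider a hybridizable discontinuous Galerkin discretization of the Stokes--Darcy system with arbitrary cellwise constant permeability, with the interface term split over quadrature nodes. One scalar weight per node attains the supremum up to a uniform factor. A randomized iteration computes such weights, using a number of positive definite solves that is the reciprocal of the target inf-sup constant times a polylogarithmic factor. For horizontally layered beds, on meshes that resolve the layers and are quasi-uniform along the interface, the result is robust in the number, thickness, and permeability of the layers.
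\end{abstract}

\section{Introduction}

The Stokes--Darcy equations model a viscous fluid that flows over and into a porous bed. The hybridizable discontinuous Galerkin (HDG) method of \cite{crw} for these equations conserves mass pointwise, and its cell unknowns can be removed by static condensation. What remains is a sparse, symmetric, indefinite system for the face unknowns.

In operator preconditioning \cite{mw} one seeks a norm in which such a system is uniformly well-posed and then applies its Riesz map. For Stokes--Darcy flow, the norms in \cite{hkm,bkkm} contain fractional operators on the interface. Those in \cite{bhw} avoid them by building flux continuity into the velocity space. Henr\'iquez, Kuchta, Lee, and Rhebergen \cite{hklr} recently treated the condensed HDG system with a norm that is assembled from local matrices and has interface weights taken from the slip law. Their analysis is for a constant permeability $\kappa$ with $\alpha\le c_\alpha\kappa^{1/2}$, which excludes small $\kappa$ at a fixed slip coefficient $\alpha$. It passes from the full to the condensed system by checking a lifting condition from \cite{hlr}.

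In these works a norm is first proposed and then verified. The construction in \cite{hklr} suggests three different questions. How good is the \emph{best} locally assembled norm on a given mesh with given coefficients? Can static condensation make it worse? Can it be computed when no formula for its weights is known? We answer them for norms that bound the bilinear form term by term, which we call local majorants.
\begin{enumerate}
\item For any invertible symmetric matrix with a given splitting, the best inf-sup constant $\gamma_*$ equals a structured distance to singularity (Theorem~\ref{t:minmax}). If the local problems are solvable, $\gamma_*$ is the same before and after static condensation (Theorem~\ref{t:cond}).
\item If some majorant has inf-sup constant above a target $\gamma_0$ by a fixed factor, an explicit iteration reaches the target (Theorem~\ref{t:alg}). It never solves with the indefinite matrix. The number of positive definite solves is $\gamma_0^{-1}$ times a polynomial in the local rank and in logarithms, one of which measures the error of the initial majorant.
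\item For the HDG Stokes--Darcy system with any cellwise constant permeability tensor, and with the interface term split over quadrature nodes, only the interface weights need to be optimized (Theorem~\ref{t:sd}). The iteration moves each weight towards the local ratio of Darcy pressure to normal velocity in the slowly converging error.
\item For layered beds $\gamma_*$ is uniformly positive, provided that the mesh resolves the layers and is quasi-uniform along the interface (Theorem~\ref{t:layer}).
\end{enumerate}
The number $\gamma_*$ depends on the splitting, and we do not claim that it is uniformly positive for every permeability. Nor do we compare with norms that rely on cancellation along the interface, as fractional norms do.

Several ingredients are borrowed. Majorants of an indefinite form go back to Hermite and Siegel \cite{siegel}, and matrix absolute values are used as preconditioners in \cite{vk}. The separation argument in Theorem~\ref{t:minmax} is the one behind the scaling bound for the structured singular value \cite{doyle,bfkt}, and our use of geometric means follows Zulehner's interpolation of norms \cite{zulehner}. Lemma~\ref{l:loc} adapts Tselishchev's rescaling theorem \cite{tsel}. Learning from slowly converging errors is the idea of adaptive multigrid \cite{amg}, the local update resembles matrix balancing \cite{osborne}, and Robin terms are standard in Stokes--Darcy domain decomposition \cite{dqv}.

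The closest results on optimal preconditioning concern other classes. The algorithms in \cite{jlm} find the best nonnegative combination of \emph{prescribed} semidefinite matrices for a \emph{definite} system. In \cite{det}, block-diagonal scaling is shown to be geodesically convex, with convergence rates for the Frobenius condition number. In \cite{brarda}, a nonconvex spectral objective is used for indefinite systems. We know of no earlier formula for, or algorithm with a guarantee relative to, the best assembled preconditioner of an indefinite system.

Sections~\ref{s:model} and~\ref{s:hdg} recall the model and its discretization. Section~\ref{s:maj} develops the theory of local majorants and Section~\ref{s:alg} the iteration. We apply both to the Stokes--Darcy system in Section~\ref{s:sd}, treat layered beds in Section~\ref{s:layer}, and conclude in Section~\ref{s:concl}.

\section{The coupled Stokes--Darcy problem}\label{s:model}

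Let $\Omega^s,\Omega^d\subset\mathbb R^{\dim}$, $\dim=2,3$, be disjoint, bounded, connected Lipschitz polyhedra that meet along an interface $\Gamma^I$. Put $\Gamma^j=\partial\Omega^j\setminus\Gamma^I$ and assume $|\Gamma^s|>0$. On $\Gamma^I$ the unit normal $n$ points out of $\Omega^s$, and $v^t=v-(v\cdot n)n$. With $\varepsilon(u)$ the symmetric gradient, the equations are
\begin{align*}
-\nabla\cdot2\mu\varepsilon(u)+\nabla p&=f^s,&\nabla\cdot u&=0\ \text{ in }\Omega^s,&u&=0\ \text{ on }\Gamma^s,\\
\mu\kappa^{-1}u+\nabla p&=0,&-\nabla\cdot u&=f^d\ \text{ in }\Omega^d,&u\cdot n&=0\ \text{ on }\Gamma^d,
\end{align*}
where $f^d$ has mean zero. On $\Gamma^I$ they are coupled by
\[
u^s\cdot n=u^d\cdot n,\qquad p^s-2\mu\varepsilon(u^s)n\cdot n=p^d,\qquad-2(\varepsilon(u^s)n)^t=\beta(u^s)^t.
\]
The Beavers--Joseph--Saffman law is the case $\beta=\alpha\kappa^{-1/2}$. We assume no relation between $\beta\ge0$ and $\kappa$. Scaling velocities by $\mu^{1/2}$ and pressures by $\mu^{-1/2}$ removes $\mu$ from all forms below, so we set $\mu=1$.

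\section{The hybridizable discontinuous Galerkin discretization}\label{s:hdg}

Let $\mathcal T_h^s\cup\mathcal T_h^d$ be a conforming, shape-regular simplicial mesh with at least two interface faces and smallest cell diameter $h_{\min}$. On each Darcy cell, $\kappa$ is a constant symmetric positive definite matrix, and $\kappa_{\min}$ is the smallest of all its eigenvalues. On each interface face, $\beta$ is constant.

The cell velocity $u$ and cell pressure $p$ are discontinuous polynomials of degrees $k\ge1$ and $k-1$. The face unknowns $\bar x=(\bar u,\bar p^s,\bar p^d)$ have degree $k$ on each face. The first two live on the faces of $\mathcal T_h^s$, with $\bar u=0$ on $\Gamma^s$, and the third lives on the faces of $\mathcal T_h^d$. We fix the pressure constant by
\begin{equation}\label{e:gauge}
\langle h_K\bar p^s,1\rangle_{\partial\mathcal T_h^s}=0,
\end{equation}
and call the resulting face space $\bar X_h$. Bold letters denote cell--face pairs. With a sufficiently large penalty $\eta$, define
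\begin{align*}
d_h(\bs u,\bs v)&=2(\varepsilon(u),\varepsilon(v))_{\mathcal T_h^s}+2\eta\langle h_K^{-1}(u-\bar u),v-\bar v\rangle_{\partial\mathcal T_h^s}+\langle\beta\bar u^t,\bar v^t\rangle_{\Gamma^I}\\
&\quad-2\langle\varepsilon(u)n,v-\bar v\rangle_{\partial\mathcal T_h^s}-2\langle\varepsilon(v)n,u-\bar u\rangle_{\partial\mathcal T_h^s},\\
b_h^s(\bs q,\bs v)&=-(q,\nabla\cdot v)_{\mathcal T_h^s}+\langle\bar q,(v-\bar v)\cdot n\rangle_{\partial\mathcal T_h^s},\qquad
b_h^d(\bs q,v)=-(q,\nabla\cdot v)_{\mathcal T_h^d}+\langle\bar q,v\cdot n\rangle_{\partial\mathcal T_h^d}.
\end{align*}
The bilinear form of \cite{crw,hklr} is $a_h=a_h^s+a_h^d+a_h^I$, where
\begin{align*}
a_h^s&=d_h(\bs u,\bs v)+b_h^s(\bs p^s,\bs v)+b_h^s(\bs q^s,\bs u),\\
a_h^d&=(\kappa^{-1}u,v)_{\mathcal T_h^d}+b_h^d(\bs p^d,v)+b_h^d(\bs q^d,u),\\
a_h^I&=\langle\bar p^d,\bar v\cdot n\rangle_{\Gamma^I}+\langle\bar q^d,\bar u\cdot n\rangle_{\Gamma^I}.
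\end{align*}
A constant is \emph{uniform} if it depends only on the domains, the shape regularity, $k$, $\eta$, and the quadrature rule of Section~\ref{s:sd}. The letters $c,C$ denote positive uniform constants.

We use the Stokes norms of \cite{hklr} and their condensed versions:
\begin{align*}
\tn{\bs v}_v^2&=2\|\varepsilon(v)\|_{\mathcal T_h^s}^2+2\eta\|h_K^{-1/2}(v-\bar v)\|_{\partial\mathcal T_h^s}^2+\|\beta^{1/2}\bar v^t\|_{\Gamma^I}^2,&\|\bar v\|_v&=\min_v\tn{(v,\bar v)}_v,\\
\tn{\bs q}_q^2&=\tfrac12\|q\|_{\mathcal T_h^s}^2+\|\bar q\|_q^2,&\|\bar q\|_q^2&=(2\eta)^{-1}\|h_K^{1/2}\bar q\|_{\partial\mathcal T_h^s}^2.
\end{align*}
In these norms $d_h$ is uniformly coercive and $d_h,b_h^s$ are uniformly bounded, cell by cell \cite{rw17,crw}. By \cite[Lemma 1]{rw18}, if $q$ has mean zero on $\Omega^s$, then
\begin{equation}\label{e:infsup}
\sup\{b_h^s(\bs q,\bs v):\ \tn{\bs v}_v=1,\ \bar v=0\text{ on }\partial\Omega^s\}\ge c\tn{\bs q}_q.
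\end{equation}

The divergence maps $\mathbb P_k^{\dim}$ onto $\mathbb P_{k-1}$, so all cell problems are uniquely solvable. Eliminating the cell unknowns gives the form
\[
\bar a_h=\bar a_h^s-\bar d_h+a_h^I,\qquad
\bar d_h(\bar q,\bar q)=\sum_{K\in\mathcal T_h^d}\bar d_K(\bar q,\bar q),\qquad
\bar d_K(\bar q,\bar q)=\sup_{v\in\mathbb P_k^{\dim},\,\nabla\cdot v=0}\frac{\langle\bar q,v\cdot n\rangle_{\partial K}^2}{(\kappa^{-1}v,v)_K},
\]
whose matrix on $\bar X_h$ we denote by $S_A$. Every mean-zero facewise polynomial of degree $k$ on $\partial K$ is the normal trace of such a $v$. Hence, by scaling, with $\bar q_K$ the mean of $\bar q$ over $\partial K$,
\begin{equation}\label{e:darcy}
c\lambda_{\min}(\kappa|_K)\,h_K^{-1}\|\bar q-\bar q_K\|_{\partial K}^2\le\bar d_K(\bar q,\bar q)\le C\lambda_{\max}(\kappa|_K)\,h_K^{-1}\|\bar q-\bar q_K\|_{\partial K}^2.
\end{equation}
Scaling and Brezzi's theorem show that each Stokes cell problem has a uniformly bounded inverse in the local norms. The local solution therefore has at most $C$ times the norm of any other extension of its face data. Consequently, as in \cite{hlr}, $\bar a_h^s$ is bounded cell by cell in the norms $\|\cdot\|_v,\|\cdot\|_q$, with a uniform constant $c_b\ge1$. We set
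\begin{equation}\label{e:bulk}
|\bar x|_0^2=c_b\big(\|\bar u\|_v^2+\|\bar p^s\|_q^2\big)+\bar d_h(\bar p^d,\bar p^d).
\end{equation}

\section{Local majorants}\label{s:maj}

\subsection{Definitions}

Let $A=\sum_iA_i$ be an invertible $N\times N$ matrix, where the $A_i$ are symmetric of rank $r_i\le r$. We say that $P_i$ \emph{majorizes} $A_i$ if $-P_i\preceq A_i\preceq P_i$. Equivalently, $P_i\succeq0$ and $|x^TA_iy|\le\|x\|_{P_i}\|y\|_{P_i}$ for all $x,y$. A \emph{local majorant} is a sum $P=\sum_iP_i$ of such matrices. It is positive definite, and the spectrum of $P^{-1}A$ lies in $[-1,1]$.

For any $P\succ0$, let $\gamma(P)$ be the smallest modulus of an eigenvalue of $P^{-1}A$, which is the inf-sup constant of $A$ in the norm of $P$. Define
\[
\gamma_*=\sup\{\gamma(P):P\text{ is a local majorant}\}.
\]
A local majorant satisfies $\operatorname{cond}(P^{-1}A)\le1/\gamma(P)$. We will often use that
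\begin{equation}\label{e:gam}
1/\gamma(P)=\|VA^{-1}V^T\|\quad\text{if }V^TV=P,\qquad
\|W^{1/2}A^{-1}W^{1/2}\|\le t/\gamma(P)\quad\text{if }0\preceq W\preceq tP.
\end{equation}

Factor $A_i=R_i^TJ_iR_i$, where $R_i$ has $r_i$ rows and $J_i$ is symmetric and orthogonal. Let
\[
\mathcal D_i=\{D\succ0:J_iDJ_i=D^{-1}\}=\{e^Z:Z=Z^T,\ J_iZ=-ZJ_i\}.
\]
If $D,E\in\mathcal D_i$, then $D^t$ and $D^{1/2}ED^{1/2}$ belong to $\mathcal D_i$, and $\|D^{-1}\|=\|D\|$.

\begin{lemma}[Minimal majorants]\label{l:min}
For $D\in\mathcal D_i$, the matrix $R_i^TDR_i$ majorizes $A_i$. Every $P_i$ that majorizes $A_i$ satisfies $P_i\succeq R_i^TDR_i$ for some $D\in\mathcal D_i$.
\end{lemma}
\begin{proof}
The first claim follows from $J_i=D^{1/2}J_iD^{1/2}$. For the second, write $A_i=P_i^{1/2}TP_i^{1/2}$, where $T$ is a symmetric contraction with range in that of $P_i$. Diagonalizing $T$ gives a matrix $\tilde R$ with $r_i$ rows and a diagonal sign matrix $\tilde J$ such that
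\[
A_i=\tilde R^T\tilde J\tilde R,\qquad\tilde R^T\tilde R=P_i^{1/2}|T|P_i^{1/2}\preceq P_i.
\]
Both $R_i$ and $\tilde R$ are onto with kernel $\ker A_i$. Thus $\tilde R=gR_i$ with $g^T\tilde Jg=J_i$. Inverting this identity gives $gJ_ig^T=\tilde J$, so $D=g^Tg$ satisfies $DJ_iD=J_i$.
\end{proof}

Stack the $R_i$ into $R$, put $J=\diag(J_i)$, and let $\mathcal D$ be the set of block-diagonal matrices with blocks in $\mathcal D_i$. By Lemma~\ref{l:min} and \eqref{e:gam}, it suffices to consider $P(D)=R^TDR$ with $D\in\mathcal D$. These matrices are assembled on the same local unknowns as $A$, and
\begin{equation}\label{e:G}
1/\gamma(P(D))=\|D^{1/2}GD^{1/2}\|,\qquad G:=RA^{-1}R^T.
\end{equation}

\subsection{Comparison with other norms}

Local majorants compete with every norm, local or not, in which boundedness holds with absolute values inside the sum. The next lemma holds for any family of symmetric matrices of rank at most $r$. Its Gaussian averaging step is taken from \cite{tsel}.

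\begin{lemma}[Localization]\label{l:loc}
Let $Q\succ0$ and suppose $\sum_i|x^TA_iy|\le c_I\|x\|_Q\|y\|_Q$ for all $x,y$. Then there are $P_i$ majorizing $A_i$ with $\sum_iP_i\preceq\frac\pi2r^{1/2}c_IQ$.
\end{lemma}
\begin{proof}
We may take $Q=I$. By the minimax theorem, the minimum of $\|\sum_iP_i\|$ equals
\[
\max_{X\succeq0,\ \tr X=1}\ \sum_i\inf_{P_i}\tr(XP_i).
\]
Put $B_i=X^{1/2}A_iX^{1/2}$. The choice $P_i=X^{-1/2}|B_i|X^{-1/2}$, with an approximation if $X$ is singular, bounds the infimum by $\tr|B_i|\le r^{1/2}\|B_i\|_F$. For independent standard Gaussian vectors $g,g'$,
\[
\mathbb E|g^TB_ig'|=(2/\pi)^{1/2}\,\mathbb E|B_ig'|\ge(2/\pi)\|B_i\|_F,
\]
by Jensen's inequality in an eigenbasis of $B_i$. Finally, $\sum_i\mathbb E|g^TB_ig'|\le c_I(\mathbb E|X^{1/2}g|)^2\le c_I$.
\end{proof}

If $A=\sum_iA_i$, the hypothesis of the lemma therefore implies $\gamma_*\ge2\gamma(Q)/(\pi r^{1/2}c_I)$.

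\subsection{The optimal constant and static condensation}

\begin{theorem}[Min--max formula]\label{t:minmax}
The number $\gamma_*$ is the minimum of $\max_i\|\Delta_i\|$ over all $s\ge1$ and all $\Delta_i\in\mathbb R^{s\times s}$ for which
\begin{equation}\label{e:sing}
\sum_iA_iU(I-\Delta_i)=0\quad\text{for some nonzero }U\in\mathbb R^{N\times s}.
\end{equation}
\end{theorem}
\begin{proof}
Let \eqref{e:sing} hold, let $P$ be a local majorant, and put $V=P^{-1}AU$. Then
\[
\|P^{1/2}V\|_F^2=\sum_i\tr(V^TA_iU\Delta_i)\le\sum_i\|P_i^{1/2}V\|_F\|P_i^{1/2}U\|_F\|\Delta_i\|\le\max_i\|\Delta_i\|\,\|P^{1/2}V\|_F\|P^{1/2}U\|_F.
\]
Since $\|P^{1/2}V\|_F\ge\gamma(P)\|P^{1/2}U\|_F$, we obtain $\max_i\|\Delta_i\|\ge\gamma_*$.

For the converse, let $\Pi=GJ$. We claim that no block-diagonal $W\succeq0$ satisfies $W-\gamma_*^2\Pi^TW\Pi\succ0$. Such a $W$ would be definite, and with $W'=JW^{-1}J$ we would have $t:=\|W^{1/2}GW'^{1/2}\|<1/\gamma_*$. As $G$ is symmetric, this gives both $GWG\preceq t^2W'^{-1}$ and $GW'G\preceq t^2W^{-1}$.

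Let $D=W\#W'$ be the matrix geometric mean. This mean is symmetric, is monotone, and commutes with inversion and with invertible congruences \cite{ka}. Hence $JDJ=W'^{-1}\#W^{-1}=D^{-1}$, so $D\in\mathcal D$. By the transformer inequality \cite{ka},
\[
GDG\preceq(GWG)\#(GW'G)\preceq t^2D^{-1}.
\]
Now \eqref{e:G} gives $\gamma(P(D))>\gamma_*$, a contradiction.

The convex cone of all matrices $W-\gamma_*^2\Pi^TW\Pi$ can thus be separated from the open cone of definite matrices. We obtain $X=VV^T\ne0$ whose diagonal blocks satisfy $X_{ii}\preceq\gamma_*^2(\Pi X\Pi^T)_{ii}$. Put $U=A^{-1}R^TJV$, so that $\Pi V=RU$. The block rows $V_i$ of $V$ then satisfy
\[
V_iV_i^T\preceq\gamma_*^2(R_iU)(R_iU)^T.
\]
Therefore $V_i=R_iU\Delta_i$ with $\|\Delta_i\|\le\gamma_*$. In particular $U\ne0$, and $AU=\sum_iR_i^TJ_iV_i=\sum_iA_iU\Delta_i$.
\end{proof}

Thus a robust local majorant exists exactly when the system stays nonsingular under small independent changes of its local matrices, where the changes may mix several copies of the system. One solution of \eqref{e:sing} bounds the quality of all local majorants at once.

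Suppose now that $x=(x_1,x_2,\dots,\bar x)$, that $A_i$ involves only $x_i$ and $\bar x$, and that its $x_i$-block $A_{i,11}$ is invertible or empty. Let $S_i$ be the Schur complement of this block in $A_i$.

\begin{theorem}[Invariance under static condensation]\label{t:cond}
The splittings $A=\sum_iA_i$ and $S_A=\sum_iS_i$ have the same $\gamma_*$.
\end{theorem}
\begin{proof}
Both numbers are at most one, so it suffices to compare solutions of \eqref{e:sing} with all $\|\Delta_i\|<1$. The rows of \eqref{e:sing} that belong to $x_i$ read
\[
(A_{i,11}U_i+A_{i,12}\bar U)(I-\Delta_i)=0.
\]
They are equivalent to $U_i=-A_{i,11}^{-1}A_{i,12}\bar U$. The remaining rows then become $\sum_iS_i\bar U(I-\Delta_i)=0$. Apply Theorem~\ref{t:minmax} to both splittings.
\end{proof}

No bound on $A_{i,11}^{-1}$ is needed. The lifting condition of \cite{hlr} decides whether one particular matrix, the Schur complement of a given preconditioner, is robust. It is not an obstruction to the existence of a robust local majorant.

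\section{Computing a majorant}\label{s:alg}

\subsection{The iteration}

We allow one additional term $A_0$, of any rank, whose majorant $P_0$ is kept fixed. Append to $R$ the block $R_0$ made of $(\frac12(P_0+A_0))^{1/2}$ and $(\frac12(P_0-A_0))^{1/2}$, with $J_0=\diag(I,-I)$ and $\mathcal D_0=\{I\}$. Then $A=R^TJR$, $P(D)=P_0+\sum_{i\ge1}R_i^TD_iR_i$, and \eqref{e:G} still holds. The block $R_0$ is used only in the analysis. Let $M$ be the number of rows of $R$.

The inputs are a target $\gamma_0\in(0,1)$ and numbers $\theta\in(1,2]$ and $\rho\ge1$. Let $m$ be the smallest even integer with $\theta^m\ge8N$, and put
\[
\nu=\frac{e^{-\rho}}{8mM},\qquad\Phi_0=N(m\rho+1),\qquad\ell=2\rho+\log(8M\Phi_0),\qquad\epsilon=\frac1{6m\ell}.
\]
For $P=P(D)$, define
\begin{equation}\label{e:cov}
\Sigma=R\,\chi(P^{-1}A)P^{-1}R^T+\nu I,\qquad\chi(\lambda)=\frac1{1+(\lambda/\gamma_0)^m}.
\end{equation}
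The filter $\chi$ selects the modes that violate the target, so the diagonal block $\Sigma_i$ is their regularized local covariance. Starting from $D=I$, one step of the iteration does the following for all $i\ge1$.
\begin{enumerate}
\item Find $\tilde\Sigma_i$ with $(1-\epsilon)\Sigma_i\preceq\tilde\Sigma_i\preceq(1+\epsilon)\Sigma_i$.
\item Set $\hat D_i=\tilde\Sigma_i^{-1/2}\,|\tilde\Sigma_i^{1/2}J_i\tilde\Sigma_i^{1/2}|\,\tilde\Sigma_i^{-1/2}$.
\item Replace $D_i$ by $D_i^{1/2}(D_i^{-1/2}\hat D_iD_i^{-1/2})^{1/m}D_i^{1/2}$.
\end{enumerate}

\subsection{Convergence}

We first show that the local matrix $\hat D_i$ makes the slow modes almost as small as possible.

\begin{lemma}\label{l:local}
We have $\hat D_i\in\mathcal D_i$ and $\tr(\Sigma_i\hat D_i)\le(1+\epsilon^2)\tr(\Sigma_iE)$ for all $E\in\mathcal D_i$.
\end{lemma}
\begin{proof}
Drop the index and let $T=\tilde\Sigma^{1/2}J\tilde\Sigma^{1/2}$. From $|T|T^{-1}|T|=T$ we get $\hat DJ\hat D=J$, and from $|T|^2=T^2$ we get $\hat D\tilde\Sigma\hat D=J\tilde\Sigma J$. Hence $\tilde H=\hat D^{1/2}\tilde\Sigma\hat D^{1/2}$ commutes with $J$. Write $E=\hat D^{1/2}e^Z\hat D^{1/2}$ with $JZ=-ZJ$, so that $\tr(\tilde H\sinh Z)=0$. With $H=\hat D^{1/2}\Sigma\hat D^{1/2}$,
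\[
\tr(\Sigma E)=\tr(H\cosh Z)+\tr((H-\tilde H)\sinh Z)\ge\tr\big(H(\cosh Z-\epsilon|\sinh Z|)\big)\ge(1-\epsilon^2)^{1/2}\tr H.
\]
The claim follows because $\epsilon\le1/2$.
\end{proof}

Progress is measured by the potential
\[
\Phi(D)=\sum_{j=1}^N\log\big(1+(\gamma_0/\lambda_j)^m\big)+m\nu\tr D,
\]
where the $\lambda_j$ are the eigenvalues of $P(D)^{-1}A$. The next lemma is proved in Appendix~\ref{a:pot}.

\begin{lemma}\label{l:pot}
Let $D\succ0$, $Z=Z^T$, and $H=D^{1/2}\Sigma D^{1/2}$. Then $\tr H\le\Phi(D)$ and
\[
m\tr(HZ)\le\Phi(D^{1/2}e^ZD^{1/2})-\Phi(D)\le\tr\big(H(e^{mZ}-I)\big).
\]
\end{lemma}

\begin{theorem}[Convergence and cost]\label{t:alg}
Suppose that some $D_*\in\mathcal D$ satisfies $\|D_*\|\le e^\rho$ and $\gamma(P(D_*))\ge\theta\gamma_0$. Then $\gamma(P(D))\ge\gamma_0$ after $T=\lceil30m^2\ell^2\log(2\Phi_0)\rceil$ steps. For fixed $\theta$, these steps can be carried out, with failure probability at most $\delta$, using
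\[
O\big(\gamma_0^{-1}(r+L)L^{11}\big),\qquad L=\rho+\log\frac M{\gamma_0\delta},
\]
products with $A$ and exact solves with the current matrices $P(D)$, together with local operations.
\end{theorem}
\begin{proof}
We have $\Phi(D_*)\le N\theta^{-m}+m\nu Me^\rho\le1/4$. Since $P(I)\preceq e^\rho P(D_*)$, \eqref{e:gam} gives $\gamma(P(I))\ge e^{-\rho}\gamma_0$, and so $\Phi(I)\le\Phi_0$.

Consider an iterate with $\Phi:=\Phi(D)\le\Phi_0$. Then $\|D^{-1}\|=\|D\|\le\Phi_0/(m\nu)=e^{\ell-\rho}$. Hence $D_*=D^{1/2}e^{Z_*}D^{1/2}$ with $\|Z_*\|\le\ell$. Let $D^+$ be the next iterate, and set $\hat D_0=I$. Lemma~\ref{l:pot}, applied with $e^{mZ}=D^{-1/2}\hat DD^{-1/2}$, and Lemma~\ref{l:local} give
\begin{equation}\label{e:step}
\Phi(D^+)-\Phi\le\tr\big(\Sigma(\hat D-D)\big)\le\min_{E\in\mathcal D}\tr\big(\Sigma(E-D)\big)+\epsilon^2\Phi.
\end{equation}
If $\Phi\ge1/2$, the lower bound in Lemma~\ref{l:pot} yields $m\tr(HZ_*)\le-\Phi/2$. Choose $E=D^{1/2}e^{\tau Z_*}D^{1/2}$ with $\tau=1/(4m\ell^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
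\[
\Phi(D^+)-\Phi\le\Big(-\frac\tau{2m}+\tau^2\ell^2+\epsilon^2\Big)\Phi\le-\frac\Phi{30m^2\ell^2}.
\]
If $\Phi<1/2$, then \eqref{e:step} with $E=D$ gives $\Phi(D^+)<\log2$. Thus $\Phi\le\Phi_0$ throughout, and $\Phi<\log2$ after $T$ steps. This forces $|\lambda_j|>\gamma_0$ for all $j$.

It remains to construct the $\tilde\Sigma_i$. In the strip $|\operatorname{Im}z|\le\gamma_0/(2m)$, either $|z|\le\gamma_0/2$ or $\operatorname{Re}z^m\ge0$. Hence $\operatorname{Re}(1+(z/\gamma_0)^m)\ge3/4$, and $\chi^{1/2}$ is analytic and bounded by $2$ there. By Bernstein's theorem \cite[Theorem 8.2]{tref}, there is a polynomial $\psi$ of degree $O(L^2/\gamma_0)$ with
\[
|\psi^2-\chi|\le\epsilon\nu e^{-\ell}/3\quad\text{on }[-1,1].
\]
Since $RP^{-1}R^T\preceq D^{-1}\preceq e^\ell I$, replacing $\chi$ by $\psi^2$ changes \eqref{e:cov} by at most a factor $1\pm\epsilon/3$.

Draw a centered Gaussian vector $\zeta$ with covariance $P$ from factors of the local matrices, and put
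\begin{equation}\label{e:probe}
x=\psi(P^{-1}A)P^{-1}\zeta.
\end{equation}
This vector has covariance $\psi(P^{-1}A)^2P^{-1}$. Let $\tilde\Sigma_i$ be $\nu I$ plus the average of $(R_ix)(R_ix)^T$ over $O(\epsilon^{-2}(r+\log(MT/\delta)))$ independent samples. By Gaussian covariance estimation \cite[Section 4.7]{ver}, each average is accurate within a factor $1\pm\epsilon/3$, except with probability $\delta/(MT)$. Take a union bound over blocks and steps. The count follows from $T=O(L^5)$ and $\epsilon^{-2}=O(L^4)$.
\end{proof}

For comparison, the standard bound for MINRES with a known majorant of inf-sup constant $\gamma_0$ is $O(\gamma_0^{-1})$ solves per digit.

\section{Preconditioning}\label{s:sd}

We now take $A=S_A$. On the interface faces use a fixed quadrature rule with positive weights that is exact for degree $2k$. Denote its nodes by $\xi_j$ and its weights by $\omega_j$. Then the matrix of $a_h^I$ is $\sum_jA_j$, where
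\[
A_j=R_j^TJ_jR_j,\qquad R_j\bar x=\omega_j^{1/2}\begin{pmatrix}(\bar u\cdot n)(\xi_j)\\\bar p^d(\xi_j)\end{pmatrix},\qquad J_j=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and $\mathcal D_j=\{\diag(w_j,w_j^{-1}):w_j>0\}$. In this section $\gamma_*$ refers to the splitting into cell terms, face friction terms, and the $A_j$. By Theorem~\ref{t:cond}, it is also the optimal constant of the non-condensed system.

Let $P_0$ be the matrix of \eqref{e:bulk}, and let $W_w$ be that of
\[
|\bar x|_w^2=\sum_j\omega_j\big(w_j(\bar u\cdot n)(\xi_j)^2+w_j^{-1}\bar p^d(\xi_j)^2\big).
\]
Then $P_w=P_0+W_w$ is a local majorant. It has the same three diagonal blocks as the preconditioner of \cite{hklr}: an elliptic block for $\bar u$, a mass block for $\bar p^s$, and an elliptic block for $\bar p^d$. We put $\gamma_I=\sup_w\gamma(P_w)$.

\begin{lemma}[Stability in the bulk]\label{l:bulk}
For every $\bar x\in\bar X_h$ there is $\bar y=(\bar v,\bar q^s,\bar q^d)\in\bar X_h$ with $\bar v=\bar u$ on $\Gamma^I$, $\bar q^d=-\bar p^d$, $|\bar y|_0\le2|\bar x|_0$, and $\bar a_h(\bar x,\bar y)\ge c|\bar x|_0^2$. Moreover, $S_A$ is invertible.
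\end{lemma}
\begin{proof}
Extend $(\bar u,\bar p^s)$ to $(\bs u,\bs p)$ by solving the Stokes cell problems. Then $\bar a_h^s(\bar x,\bar y)$ equals $a_h^s$ evaluated at $(\bs u,\bs p)$ and at any extension of $\bar y$.

Subtract the mean of $p$ from both entries of $\bs p$ and apply \eqref{e:infsup}. Constants do not contribute to $b_h^s(\cdot,\bs z)$ when $\bar z=0$ on $\partial\Omega^s$. By \eqref{e:gauge}, subtracting a constant does not decrease $\|\bar p^s\|_q$. We thus obtain $\bs z$ with $\bar z=0$ on $\partial\Omega^s$,
\[
\tn{\bs z}_v=\|\bar p^s\|_q,\qquad b_h^s(\bs p,\bs z)\ge c\|\bar p^s\|_q^2.
\]
For $\bar y=(\bar u+\tau\bar z,-\bar p^s,-\bar p^d)$ the two interface terms cancel, and
\[
\bar a_h(\bar x,\bar y)=d_h(\bs u,\bs u)+\tau d_h(\bs u,\bs z)+\tau b_h^s(\bs p,\bs z)+\bar d_h(\bar p^d,\bar p^d).
\]
A small uniform $\tau\le1$ and Young's inequality give the estimates.

If $S_A\bar x=0$, then $|\bar x|_0=0$. Thus $\bar u=0$, $\bar p^s=0$, and $\bar p^d$ is constant. Testing with a velocity of nonzero net flux gives $\bar p^d=0$.
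\end{proof}

\begin{lemma}[Reduction to the interface]\label{l:red}
Let $g_w=\|W_w^{1/2}S_A^{-1}W_w^{1/2}\|$. Then $1/\gamma(P_w)\le C(1+g_w)$.
\end{lemma}
\begin{proof}
By \eqref{e:gam}, $1/\gamma(P_w)$ is the norm of a symmetric $2\times2$ block matrix with blocks
\[
P_0^{1/2}S_A^{-1}P_0^{1/2},\qquad P_0^{1/2}S_A^{-1}W_w^{1/2},\qquad W_w^{1/2}S_A^{-1}W_w^{1/2}.
\]
Let $|z|=1$. For $\bar x=S_A^{-1}P_0^{1/2}z$, Lemma~\ref{l:bulk} gives $c|\bar x|_0^2\le|\bar y|_0\le2|\bar x|_0$. For $\bar x=S_A^{-1}W_w^{1/2}z$, it gives
\begin{equation}\label{e:energy}
c|\bar x|_0^2\le|\bar y|_w=|\bar x|_w\le g_w.
\end{equation}
The three blocks are therefore bounded by $C$, $Cg_w^{1/2}$, and $g_w$.
\end{proof}

\begin{lemma}[Range of the weights]\label{l:range}
If $\gamma(P_w)\ge\gamma_0$, then $|\log w_j|\le C\log(2+h_{\min}^{-1}+\kappa_{\min}^{-1}+\gamma_0^{-1})$ for all $j$.
\end{lemma}
\begin{proof}
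Let $f(\bar y)$ be $(\bar v\cdot n)(\xi_j)$ or $\bar q^d(\xi_j)$, and let $t=w_j$ or $t=w_j^{-1}$, respectively. Put $\bar x=S_A^{-1}f$. Since $P_w\succeq t\omega_jff^T$, Lemma~\ref{l:bulk} gives
\[
c|\bar x|_0^2\le|f^TS_A^{-1}f|\le\gamma_0^{-1}f^TP_w^{-1}f\le(\gamma_0t\omega_j)^{-1}.
\]
It suffices to find $\bar y$ with $1=f(\bar y)=\bar a_h(\bar x,\bar y)\le\Lambda|\bar x|_0$, where $\Lambda$ is polynomial in $h_{\min}^{-1}$ and $\kappa_{\min}^{-1}$.

For the pressure functional take $\bar y=(0,0,1)$. Then $\bar a_h(\bar x,\bar y)=\int_{\Gamma^I}\bar u\cdot n=-b_h^s((1,1),\bs u)$ for any extension $\bs u$ of $\bar u$. This is at most $C|\bar x|_0$.

For the velocity functional, let $F$ be the face of $\xi_j$ and let $F'$ be another interface face. Take $\bar y=(\bar v,0,0)$, with $\bar v=n$ on $F$, $\bar v=-|F||F'|^{-1}n$ on $F'$, and $\bar v=0$ elsewhere. As $\bar v^t=0$ on $\Gamma^I$, the norm $\|\bar v\|_v$ is polynomially bounded, which controls $\bar a_h^s$. The term $a_h^I$ is $|F|$ times the difference of the means of $\bar p^d$ over $F$ and $F'$. It is bounded by applying \eqref{e:darcy} along a chain of Darcy cells from $F$ to $F'$.
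\end{proof}

For the blocks $\mathcal D_j$ the iteration of Section~\ref{s:alg} is scalar. By Lemma~\ref{l:local} with exact data, $\hat D_j$ minimizes $\tr(\tilde\Sigma_jE)$ over $E\in\mathcal D_j$. Writing $\operatorname{av}$ for the average over the samples \eqref{e:probe}, the update is therefore
\begin{equation}\label{e:update}
w_j\leftarrow w_j^{1-1/m}\left(\frac{\nu+\omega_j\operatorname{av}\bar p^d(\xi_j)^2}{\nu+\omega_j\operatorname{av}(\bar u\cdot n)(\xi_j)^2}\right)^{1/(2m)}.
\end{equation}
The main result for the Stokes--Darcy system follows.

\begin{theorem}[Optimal interface weights]\label{t:sd}
For every cellwise constant permeability tensor and every facewise constant $\beta\ge0$, the following hold with uniform constants.
\begin{enumerate}
\item[(i)] If $Q\succ0$ on $\bar X_h$ satisfies $\sum_j|\bar x^TA_j\bar y|\le c_I\|\bar x\|_Q\|\bar y\|_Q$ for all $\bar x,\bar y$, then $\gamma_I\ge c\min(1,\gamma(Q)/c_I)$.
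\item[(ii)] $c\gamma_*\le\gamma_I\le\gamma_*$.
\item[(iii)] Let $0<\gamma_0\le\gamma_I/3$ and $L=\log(2+h_{\min}^{-1}+\kappa_{\min}^{-1}+\gamma_0^{-1}+\delta^{-1})$. Run \eqref{e:update} from $w_j=1$, with $\theta=2$ and $\rho=CL$. With probability at least $1-\delta$ it returns weights with $\operatorname{cond}(P_w^{-1}S_A)\le1/\gamma_0$, after $O(\gamma_0^{-1}L^{12})$ products with $S_A$ and solves with matrices $P_w$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), Lemmas~\ref{l:loc} and~\ref{l:min} give weights with $W_w\preceq Cc_IQ$. By \eqref{e:gam}, $g_w\le Cc_I/\gamma(Q)$, and Lemma~\ref{l:red} applies.

Every local majorant satisfies the hypothesis of (i) with $c_I=1$, and every $P_w$ is a local majorant. This proves (ii).

For (iii), choose $w^*$ with $\gamma(P_{w^*})\ge2\gamma_0$. Lemma~\ref{l:range} shows that $\rho=CL$ is admissible. Apply Theorem~\ref{t:alg} with $A_0$ the matrix of $\bar a_h^s-\bar d_h$, $r=2$, and $M\le Ch_{\min}^{-\dim}$.
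\end{proof}

In (i) the competitor $Q$ may be dense and may couple all fields. Its hypothesis holds whenever the interface term is estimated by a weighted Cauchy--Schwarz inequality at the nodes, or by the usual one on $\Gamma^I$ as in \cite{hklr}. The count in (iii) depends neither on $\beta$ nor on the largest permeability.

\section{Layered beds}\label{s:layer}

Theorem~\ref{t:sd} reduces the construction of a robust preconditioner to an existence question. We settle it for a class of beds in which the weight depends on the whole permeability profile.

Let $\Omega^s=\Gamma^I\times(0,1)$ and $\Omega^d=\Gamma^I\times(-1,0)$, where $\Gamma^I$ is an interval or a Lipschitz polygon. Let $\kappa=\kappa(z)$ be scalar and constant on finitely many horizontal layers, each a union of cells. Assume that the cells touching $\Gamma^I$ have diameters comparable to a number $h$. Constants may now depend on this comparison. Define
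\[
\sigma(\lambda)=\min\Big\{\int_{-1}^0\kappa(\phi'^2+\lambda^2\phi^2)\,dz:\ \phi(0)=1\Big\}.
\]
This function is continuous, nondecreasing, and positive for $\lambda>0$. Let $w$ be the smallest number $w\ge1$ with $w\sigma(w)\ge1$, so that equality holds if $w>1$.

\begin{theorem}[Robustness for layered beds]\label{t:layer}
With $w_j=w$ for all $j$, we have $\gamma(P_w)\ge c$. The constant is independent of $h$, of $\beta$, and of the number, thicknesses, and permeabilities of the layers. In particular, Theorem~\ref{t:sd}(iii) applies with a uniform $\gamma_0$.
\end{theorem}
\begin{proof}
Let $\bar x=S_A^{-1}W_w^{1/2}\zeta$ with $|\zeta|=1$. We prove that $|\bar x|_w\le C(1+|\bar x|_0)$. Together with $c|\bar x|_0^2\le|\bar x|_w$ from \eqref{e:energy}, this gives $g_w\le C$, and Lemma~\ref{l:red} completes the proof.

Write $U=\bar u\cdot n$ and $Y=\bar p^d$ on $\Gamma^I$. Unmarked norms and inner products are those of $L^2(\Gamma^I)$, so $|\bar x|_w^2=w\|U\|^2+w^{-1}\|Y\|^2$. Testing with $(0,0,\bar q)$ and $(\bar v,0,0)$ gives
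\begin{align}
|\langle U,\bar q\rangle|&\le|\bar x|_0\,\bar d_h(\bar q,\bar q)^{1/2}+w^{-1/2}\|\bar q\|,\label{e:tq}\\
|\langle Y,\bar v\cdot n\rangle|&\le C|\bar x|_0\|\bar v\|_v+w^{1/2}\|\bar v\cdot n\|.\label{e:tv}
\end{align}
The top layer has permeability $\kappa_0$ and thickness $t\ge ch$.

\emph{Case $w>\max(1,h^{-1})$.} Keeping only the top layer in the definition of $\sigma$ gives
\[
w^{-1}=\sigma(w)\ge\kappa_0w\tanh(wt)\ge c\kappa_0/h.
\]
Take $\bar q=U$ and $\bar v=Yn$ on $\Gamma^I$, and zero on all other faces. Then $\bar d_h(\bar q,\bar q)\le Cw^{-1}\|U\|^2$ by \eqref{e:darcy}, and $\|\bar v\|_v^2\le Ch^{-1}\|Y\|^2\le Cw\|Y\|^2$. The claim follows from \eqref{e:tq} and \eqref{e:tv}.

\emph{Case $w\le\max(1,h^{-1})$.} Here $wh\le C$. A linear profile $\phi$ of depth $ch$ shows that $w^{-1}\le\sigma(w)\le C\kappa_0/h$.

Let $(\lambda_l^2,e_l)$ be the orthonormal Neumann eigenpairs of $\Gamma^I$, and let $E$ be the projection onto the modes with $\lambda_l\le w$. By separation of variables, the least value of $\int_{\Omega^d}\kappa|\nabla\phi|^2$ among extensions of $\sum_lf_le_l$ is $\sum_l\sigma(\lambda_l)f_l^2$. For the unweighted energy on $\Omega^s$, $\sigma(\lambda)$ is replaced by $\lambda\tanh\lambda$. With $\tilde u,\tilde p$ from Lemma~\ref{l:avg}, we obtain
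\begin{equation}\label{e:high}
\begin{aligned}
\|(I-E)U\|^2&\le C(w^{-1}+h)|\bar x|_0^2\le Cw^{-1}|\bar x|_0^2,\\
\|(I-E)Y\|^2&\le C(\sigma(w)^{-1}+h/\kappa_0)|\bar x|_0^2\le Cw|\bar x|_0^2.
\end{aligned}
\end{equation}

Next we bound $EU$. If $w=1$, Lemma~\ref{l:avg} and the trace theorem give $\|U\|\le C|\bar x|_0$. If $w>1$, let $\phi$ be the minimal extension of $EU$ to $\Omega^d$, and let $\bar q$ be its facewise $L^2$-projection. For divergence-free $v\in\mathbb P_k^{\dim}$ we have $\langle\bar q,v\cdot n\rangle_{\partial K}=(\nabla\phi,v)_K$. Hence
\[
\bar d_h(\bar q,\bar q)\le\int_{\Omega^d}\kappa|\nabla\phi|^2\le w^{-1}\|EU\|^2.
\]
Since $\langle U,\bar q\rangle=\|EU\|^2$ and $\|\bar q\|\le\|EU\|$, \eqref{e:tq} gives $w^{1/2}\|EU\|\le|\bar x|_0+1$.

Finally, let $f=EY$, so that $\|f\|_{H^1(\Gamma^I)}\le2w\|f\|$. Put $\varphi=\min(1,w\operatorname{dist}(\cdot,\partial\Gamma^I)/\tau)$. On a Lipschitz domain, the integral of $f^2$ over a boundary strip of width $b$ is at most $Cb\|f\|\|f\|_{H^1}$. A small uniform $\tau$ therefore gives $\|(1-\varphi)f\|\le\|f\|/2$.

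The field $\varphi f(1-wz)_+n$ vanishes on $\Gamma^s$ and has Dirichlet energy at most $Cw\|f\|^2$. Let $v$ and $\bar v$ be its cellwise and facewise $L^2$-projections. These are stable in $\tn{\cdot}_v$ and $\bar v^t=0$ on $\Gamma^I$, so $\|\bar v\|_v^2\le Cw\|f\|^2$. Moreover, $\|\bar v\cdot n\|\le\|f\|$ and
\[
\langle Y,\bar v\cdot n\rangle=\langle Y,\varphi f\rangle\ge\tfrac12\|f\|^2-\|(I-E)Y\|\,\|f\|.
\]
Now \eqref{e:tv} and \eqref{e:high} give $w^{-1/2}\|f\|\le C(1+|\bar x|_0)$.
\end{proof}

For a homogeneous bed, $w$ is of order $\max(1,\kappa^{-1/2})$. For a skin of thickness $t\le1/2$ and permeability $\kappa_0\in[t^2,t]$ above a bed of unit permeability, $w$ is of order $t/\kappa_0$. The iteration \eqref{e:update} needs neither formula.

\section{Conclusions}\label{s:concl}

For a given splitting of a symmetric system, we identified the best inf-sup constant of a local majorant with a structured distance to singularity, and showed that static condensation preserves it. For the HDG Stokes--Darcy system with the nodal splitting of the interface term, scalar interface weights come within a uniform factor of this optimum for every cellwise constant permeability. They can be computed with positive definite solves alone, and for the layered beds of Section~\ref{s:layer} they give a parameter-robust preconditioner. Our cost bounds assume exact arithmetic and exact solves, and take the target $\gamma_0$ as an input. The powers of the logarithm have not been optimized, and we have not tested the iteration numerically.

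\appendix
\section{Proof of Lemma~\ref{l:pot}}\label{a:pot}

Put $B=\gamma_0D^{1/2}GD^{1/2}$, $Y=B^m$, and $B_t=e^{tZ/2}Be^{tZ/2}$. The matrix $O=D^{1/2}RP^{-1/2}$ has orthonormal columns, and $B=\gamma_0O(P^{-1/2}AP^{-1/2})^{-1}O^T$. Hence
\[
H=Y(I+Y)^{-1}+\nu D,\qquad F(t):=\Phi(D^{1/2}e^{tZ}D^{1/2})=\log\det(I+B_t^m)+m\nu\tr(De^{tZ}).
\]
The bound $\tr H\le\Phi(D)$ follows from $y/(1+y)\le\log(1+y)$.

We use two norm inequalities, which are versions of results in \cite{araki} and \cite{so}:
\begin{equation}\label{e:norms}
\|B_t\|^m\le\|e^{tmZ/2}Ye^{tmZ/2}\|,\qquad\|B_{(s+t)/2}\|^2\le\|B_s\|\,\|B_t\|.
\end{equation}
For the first, let $b$ be its right-hand side. Then $|B|^m\preceq be^{-tmZ}$, and the L\"owner--Heinz inequality gives $\pm B\preceq|B|\preceq b^{1/m}e^{-tZ}$. For the second, $B_{(s+t)/2}^2$ is symmetric and similar to $B_sB_t$.

Both inequalities hold for all symmetric $B$ and $Z$, so they apply to exterior powers. They therefore hold with each norm replaced by the product of the $j$ largest singular values, for every $j\le N$. This is weak majorization of the logarithms of the singular values, which is preserved on summing an increasing convex function \cite[Chapter II]{bhatia}.

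Use the function $\log(1+e^x)$. The first inequality in \eqref{e:norms} and the concavity of $\log\det$ give
\begin{align*}
\log\det(I+B_t^m)&\le\log\det(I+Y^{1/2}e^{tmZ}Y^{1/2})\\
&\le\log\det(I+Y)+\tr\big(Y(I+Y)^{-1}(e^{tmZ}-I)\big).
\end{align*}
Together with $m(e^{tZ}-I)\preceq e^{tmZ}-I$, this shows that
\[
F(t)-F(0)\le\tr\big(H(e^{tmZ}-I)\big)\qquad\text{for all real }t.
\]
The case $t=1$ is the upper bound. Both sides are smooth and agree at $t=0$, so $F'(0)=m\tr(HZ)$. The second inequality in \eqref{e:norms}, with the function $\log(1+e^{mx})$, shows that $F$ is convex. Thus $F(1)-F(0)\ge F'(0)$, which is the lower bound.\qed

\section{Auxiliary results}

\begin{lemma}\label{l:avg}
In the setting of Section~\ref{s:layer}, every $\bar x\in\bar X_h$ admits $\tilde u\in H^1(\Omega^s)^{\dim}$ and $\tilde p\in H^1(\Omega^d)$ with
\begin{align*}
\|\tilde u\|_{H^1(\Omega^s)}^2+h^{-1}\|\tilde u-\bar u\|_{\Gamma^I}^2&\le C\|\bar u\|_v^2,\\
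\|\kappa^{1/2}\nabla\tilde p\|_{\Omega^d}^2+\kappa_0h^{-1}\|\tilde p-\bar p^d\|_{\Gamma^I}^2&\le C\bar d_h(\bar p^d,\bar p^d).
\end{align*}
\end{lemma}
\begin{proof}
Let $u$ attain the minimum that defines $\|\bar u\|_v$. Let $\tilde u$ be its nodal average, with zero values on $\Gamma^s$. The jumps of $u$ are bounded by $u-\bar u$, so the averaging estimate of \cite{kp} gives $\sum_Kh_K^{-2}\|u-\tilde u\|_K^2\le C\|\bar u\|_v^2$. Inverse and discrete trace inequalities, and Korn's inequality for $\tilde u$, prove the first bound.

For the second we use the quasi-monotone averaging of \cite{dsw}. Let $\tilde p$ be continuous and piecewise linear. At a vertex $a$, set $\tilde p(a)=\bar p^d_{K_a}$, where $K_a$ is a Darcy cell at $a$ of largest permeability. The vertex touches at most two layers. Any Darcy cell $K$ at $a$ is therefore joined to $K_a$ by a chain of face-adjacent cells at $a$ with permeability at least $\kappa|_K$. Comparing means across the shared faces and using \eqref{e:darcy} gives
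\[
\kappa|_K\,h_K^{\dim-2}\,|\tilde p(a)-\bar p^d_K|^2\le C\sum_{K'\ni a}\bar d_{K'}(\bar p^d,\bar p^d).
\]
Apply scaling to $\tilde p-\bar p^d_K$ on $K$, use \eqref{e:darcy} once more for $\bar p^d-\bar p^d_K$, and sum over the cells.
\end{proof}

\end{document}
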